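# Pinsker's Bound for the Invariant Density and Its Derivatives: Hypoelliptic Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion with smooth coefficients on the torus of dimension $d\geqslant2$ is observed continuously. Under the parabolic Hörmander condition and positivity of the invariant density, we find the exact asymptotics of the local minimax $L^2$ risk for this density and its derivatives over Sobolev balls of order $s\geqslant2$. Neither ellipticity nor reversibility is required. A kernel-type estimator attains the bound. For $d\geqslant3$, so does an estimator that uses neither the coefficients nor the parameters of the ball. Rates and constants are computed for elliptic noise, for noise of rank at least three, for two everywhere independent noise fields, and for one noise field under a transversality condition.

**AMS Subject Classification:** 62M05, 62G07, 62G20, 60H07.

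**Key words:** hypoelliptic diffusion, invariant density, derivative estimation, Pinsker's constant, adaptive estimation.

## 1. Introduction

Let $X$ be a stationary diffusion on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, $d\geqslant2$, which solves the Stratonovich equation

$$
dX_t=V_0(X_t)\,dt+\sum_{j=1}^mV_j(X_t)\circ\big(S_j(X_t)\,dt+dW^j_t\big).\tag{1}
$$

The vector fields $V_j$ and the unknown trend $S:\mathbb T\to\mathbb R^m$ are smooth. We work near $S=0$, since any other smooth centre can be absorbed into $V_0$. Two conditions are imposed throughout.

**H1.** The fields $V_1,\dots,V_m$, together with those obtained from them by repeated bracketing with $V_0,\dots,V_m$, span $\mathbb R^d$ at every point.

**H2.** For $S=0$ the process has a smooth, strictly positive invariant density $f_0$.

The diffusion matrix $a=\sum_{j\geqslant1}V_jV_j^{\top}$ may be singular, and its rank may vary. The task is to estimate the invariant density $f_S$, or its derivatives, from $X^T=\{X_t,\ 0\leqslant t\leqslant T\}$.

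For scalar diffusions, Dalalyan and Kutoyants [5] found the exact minimax risk for $f_S'$ in the sense of Pinsker [17]. Dalalyan [4] obtained a sharp adaptive estimator of the trend, and Strauch [18] treated the trend of multivariate elliptic diffusions.

For the invariant density in several dimensions, the results known to us give rates only. Upper bounds for elliptic diffusions appear in [6, 19] and pointwise lower bounds in [1]. Wasserstein rates on manifolds are given in [9], and the periodic elliptic model is studied in [15]. With degenerate noise, the work has concentrated on damping Hamiltonian systems [3, 7, 8]. For those in dimension two, [7] has pointwise upper and lower bounds that agree up to logarithms. We know of no exact minimax constant for $d\geqslant2$, even when $a$ is the identity.

We show that Pinsker's bound is exact for every diffusion satisfying H1 and H2. Section 2 proves the lower bound. Section 3 constructs an efficient kernel-type estimator and, for $d\geqslant3$, an adaptive one. Section 4 computes the constants. For a density of smoothness $s\geqslant2$ and derivatives of order $l<s$, the rates are as follows, with $k=s-l$.

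| Noise | Order of the risk |
|---|---|
| Rank at least 3 everywhere | $T^{-2k/(2s+d-2)}$ |
| Two everywhere independent fields, $d\geqslant3$ | $(\ln T/T)^{2k/(2s+d-2)}$ |
| One field, at each point transversal to $V_0$ or to $[V_1,V_0]$ | $T^{-2k/(2s+d-3/2)}$ |

Thus three noisy directions give the elliptic rate in every dimension, however many brackets are needed in H1.

The difficulty lies in the lower bound. In dimension one, $f_S$ is an explicit function of $S$. Here it is not, the drift can be moved only along the noise, and the Fourier basis does not diagonalize the covariance of the occupation measure. We therefore put a Gaussian prior on the trend and follow its effect on the density. The key fact is that this response almost preserves frequencies (Lemma 2). As a result, the bounds can be matched without knowing the rate.

We now fix the notation. Let $e_\xi(x)=(2\pi)^{-d/2}e^{i\xi\cdot x}$ for $\xi\in\mathbb Z^d$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T)$. The operator $\Lambda^r$ multiplies $e_\xi$ by $|\xi|^r$ for $\xi\neq0$ and annihilates constants. Put $|u|_r=\|\Lambda^ru\|$. For integer $r$ and $u$ of zero mean, $|u|_r^2=\int|\nabla^ru|^2$.

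Fix $s\geqslant2$, $0\leqslant l<s$ and $R>0$, and write $k=s-l$. For small $\delta>0$, the parameter space and the risk are

$$
\Sigma_\delta=\big\{S\in C^\infty:\ \|S\|_\infty\leqslant\delta,\ |f_S-f_0|_s^2\leqslant R\big\},\qquad
R_T(\bar f,S)=\mathbf E_S|\bar f-f_S|_l^2 .
$$

Lemma 1 shows that $f_S$ is well defined. Introduce the empirical coefficients and their asymptotic variances at the centre:

$$
\hat c_\xi=\frac1T\int_0^T\overline{e_\xi(X_t)}\,dt,\qquad
v(\xi)=\lim_{T\to\infty}T\,\mathbf{Var}_0\,\hat c_\xi,\qquad
w(\xi)=|\xi|^{2l}v(\xi).
$$

Pinsker's functional is

$$
\mathcal P_T=\min_{\alpha>0}\Big\{R\alpha^{-2k}+\frac1T\sum_{\xi\ne0}w(\xi)\big(1-|\xi/\alpha|^k\big)_+^2\Big\}.\tag{2}
$$

The expression in braces is strictly convex in $\alpha^{-k}$. Differentiation shows that the minimizer $\alpha_T$ satisfies

$$
RT=\sum_{\xi\neq0}w(\xi)|\xi|^k\big(\alpha_T^k-|\xi|^k\big)_+,\qquad
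\mathcal P_T=\frac1T\sum_{\xi\neq0}w(\xi)\big(1-|\xi/\alpha_T|^k\big)_+.\tag{3}
$$

The letters $c,C$ stand for positive constants independent of $T$, $S$ and $\delta$.

## 2. Lower Bound

**THEOREM 1.** *Assume H1 and H2. For every sufficiently small $\delta>0$,*

$$
\liminf_{T\to\infty}\ \mathcal P_T^{-1}\inf_{\bar f}\sup_{S\in\Sigma_\delta}R_T(\bar f,S)\geqslant1,
$$

*where $\bar f$ ranges over all estimators.*

*Proof.* We first study the response of $f_S$ to $S$, and then construct a prior.

Consider the process with $S=0$. Let $L=V_0+\frac12\sum_{j\geqslant1}V_j^2$ be its generator, $P_t$ its semigroup and $p_t$ its transition density. For its lift to $\mathbb R^d$, let $\Phi_t$ be the stochastic flow, $\tilde p_t$ the transition density and $\Gamma_t$ the Malliavin matrix.

We use the following estimates of Kusuoka and Stroock [13, 14] (see also [12]). Under H1 there is $N$ such that, for $0<t\leqslant1$, all $p<\infty$ and all multi-indices $i,j$, uniformly in the space variables,

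$$
\|\Gamma_t^{-1}\|_{L^p(\mathbf P)}\leqslant C_pt^{-N},\qquad
\tilde p_t(x,y)\leqslant Ct^{-N}e^{-c|x-y|^2/t},\tag{4}
$$

$$
|\partial_x^i\partial_y^jp_t(x,y)|\leqslant C_{ij}\,t^{-N(1+|i|+|j|)},\qquad
\|VP_tg\|_{L^1}\leqslant Ct^{-1/2}\|g\|_{L^1}.\tag{5}
$$

Here $Vu=(V_1u,\dots,V_mu)$. Moreover, every $C^n$ norm of $\Phi_t-\mathrm{id}$ is $O(\sqrt t)$ in every $L^p(\mathbf P)$; see [11].

Write $\pi g=\int gf_0$. Since $\pi(L|u|^2)=0$, every smooth $u$ satisfies

$$
\int|Vu|^2f_0=-2\operatorname{Re}\int\bar u\,Lu\,f_0.\tag{6}
$$

The operator $P_1$ is a compact contraction of $L^2(f_0)$. Suppose that its spectral radius on $\{\pi u=0\}$ equals one. Then $L$ acts on a finite-dimensional eigenspace of smooth functions, so $Lu=i\omega u$ for some real $\omega$ and some $u\neq0$ with $\pi u=0$. By (6), $Vu=0$, and hence $V_0u=i\omega u$. By induction, all the fields in H1 annihilate $u$. Thus $u$ is constant, a contradiction.

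Consequently $P_t-\pi$ decays exponentially. By smoothing on both sides, $p_t(x,y)-f_0(y)=O(e^{-ct})$ in every $C^n$ for $t\geqslant1$. Define

$$
G=\int_0^\infty(P_t-\pi)\,dt,\qquad B=VG,\qquad A=\sqrt{f_0}\,B.
$$

The operator $G$ is compact on $L^2$ and preserves smoothness, and $-LG=-GL=I-\pi$ on smooth functions. By (6), $\|Ag\|^2\leqslant C\|Gg\|\,\|g\|$. Therefore $A$ and $B$ are compact on $L^2$. By (5), $B$ is also bounded on $L^1$.

**LEMMA 1.** *Let $\|S\|_\infty\leqslant\delta$, with $\delta$ small. Then (1) has a unique invariant density $f_S$, which is smooth. The transition laws converge to it in total variation at an exponential rate, uniformly in $S$ and in the starting point. Furthermore, $v(\xi)=\|Ae_\xi\|^2$ and*

$$
f_S-f_0=B^*(Sf_S),\qquad \|f_S-f_0\|_\infty\leqslant C\|S\|_\infty,\tag{7}
$$

$$
\big(\mathbf{Var}_S\,\hat c_\xi\big)^{1/2}\leqslant(1+C\delta)\sqrt{v(\xi)/T}+C/T.\tag{8}
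$$

*Proof.* Choose $t_0$ such that every $P_{t_0}(x,\cdot)$ is within total variation $1/8$ of $f_0$. By Girsanov's theorem, the trend changes these laws by at most $\delta\sqrt{t_0}$. For small $\delta$, the new kernel has Dobrushin coefficient at most $1/2$. This gives uniqueness and the convergence. Condition H1 is unaffected by adding $\sum S_jV_j$ to $V_0$. Hence $f_S$ is smooth, as are the solutions of Poisson equations with smooth data for $L_S=L+S\cdot V$.

For smooth $g$, the identity $\int(L_SGg)f_S=0$ gives

$$
\int g\,(f_S-f_0)=-\int(LGg)f_S=\int(S\cdot Bg)f_S .
$$

This is the first part of (7). The second follows because $B^*$ is bounded on $L^\infty$.

Let $u$ solve $-L_Su=g-\int gf_S$ with $\pi u=0$. Then $u=G(g+S\cdot Vu)$, whence

$$
\|\sqrt{f_0}\,Vu\|\leqslant(1+C\delta)\|Ag\|,\qquad\|u\|\leqslant C\|g\|.
$$

By Itô's formula,

$$
\int_0^T\Big(g(X_t)-\int gf_S\Big)dt=u(X_0)-u(X_T)+\int_0^TVu(X_t)\cdot dW_t .
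$$

Take $g=\bar e_\xi$. For $S=0$ we obtain the formula for $v$. In general we obtain (8), since $f_S\leqslant(1+C\delta)f_0$. □

Let $A_{\eta\xi}=\langle Ae_\xi,e_\eta\rangle\in\mathbb C^m$. The next lemma is a form of the classical microlocal hypoellipticity of Hörmander operators. We give a direct proof.

**LEMMA 2.** *Let $r=|\xi|+|\eta|\geqslant1$. For every $\kappa>0$ and every $n$,*

$$
|A_{\eta\xi}|\leqslant C_{\kappa,n}\,r^{-n}\qquad\text{whenever }|\xi-\eta|\geqslant\kappa r.
$$

*Proof.* We may take $\kappa<1$. We first prove the estimate for $G$. Put $t_r=r^{-1/(2N)}$.

For $t_r\leqslant t\leqslant1$, integrate by parts $n$ times in the variable carrying the larger frequency. By (5),

$$
|\langle(P_t-\pi)e_\xi,e_\eta\rangle|\leqslant C_nt^{-N(n+1)}r^{-n}\leqslant C_nr^{(1-n)/2}.
$$

For $t\geqslant1$ the same argument gives $C_ne^{-ct}r^{-n}$.

For $t\leqslant t_r$, write

$$
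\langle P_te_\xi,e_\eta\rangle=(2\pi)^{-d}\,\mathbf E\int_{\mathbb T}e^{i(\xi\cdot\Phi_t(x)-\eta\cdot x)}\,dx .
$$

On the event $\sup_x|D\Phi_t(x)-I|\leqslant\kappa/2$, the gradient of the phase has length at least $\kappa r/2$. Repeated integration by parts and the moment bounds for the flow bound this contribution by $C_nr^{-n}$. The complementary event has probability $O(t_r^p)$ for every $p$. Finally, $\langle\pi e_\xi,e_\eta\rangle=O(r^{-n})$ because $f_0$ is smooth. As $n$ and $p$ are arbitrary, the estimate holds for $G$.

The matrix entries of $\sqrt{f_0}\,V$ at $(\eta,\eta')$ are $O\big((1+|\eta'|)(1+|\eta-\eta'|)^{-n}\big)$, and those of $G$ are bounded. In the matrix product, the terms with $|\eta-\eta'|\geqslant\kappa r/2$ are therefore negligible. There are $O(r^d)$ other terms. They satisfy $|\eta'-\xi|\geqslant\kappa r/2$ and $|\eta'|+|\xi|\asymp r$, so the estimate for $G$ applies to them. □

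For $\beta\geqslant1$, put $\|u\|_{n,\beta}^2=\sum_\xi(1+|\xi|/\beta)^{2n}|\langle u,e_\xi\rangle|^2$.

**COROLLARY 1.** *The operator $A^*$ is bounded for $\|\cdot\|_{n,\beta}$, uniformly in $\beta$. The $L^2$ operator norm of $\Lambda^sA^*$, restricted to frequencies $|\eta|\leqslant\beta$, is $o(\beta^s)$ as $\beta\to\infty$.*

*Proof.* Let $\Pi_j$ be the projections on the dyadic frequency shells. By Lemma 2, $A^*$ differs from $\sum_{|i-j|\leqslant1}\Pi_iA^*\Pi_j$ by an operator with rapidly decreasing entries. The weights are comparable on neighbouring shells, which proves the first assertion. The second follows because $\|A^*\Pi_j\|\to0$ by compactness. □

**LEMMA 3.** *We have $v(\xi)\leqslant C$. There is a nonempty open cone in which $v(\xi)\geqslant c|\xi|^{-2}$ for large $|\xi|$.*

*Proof.* The upper bound holds because $A$ is bounded. By H1, some $V_j$ with $j\geqslant1$ is not identically zero. Choose a smooth $\chi\geqslant0$, $\chi\not\equiv0$, and a cone such that $|V_j(x)\cdot\xi|\geqslant c|\xi|$ on the support of $\chi$.

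We have $L^*(\chi e_\xi)=q_0e_\xi$, where $q_0=O(|\xi|^2)$ in every $C^n$. Define successively $h_\nu=q_\nu/(-iV_j\cdot\xi)$ and $q_{\nu+1}=-V_j^*h_\nu$. With $h=h_0+h_1+h_2$,

$$
L^*(\chi e_\xi)=V_j^*(he_\xi)+q_3e_\xi,\qquad h=O(|\xi|),\quad q_3=O(|\xi|^{-1}).
$$

Pair this identity with $Ge_\xi$. The left side tends to $-(2\pi)^{-d}\int\chi$. The right side is at most $C|\xi|\sqrt{v(\xi)}+C/|\xi|$ in modulus. □

Lemma 3 shows that, for large $\alpha$,

$$
\sum_{\alpha/4\leqslant|\xi|\leqslant\alpha/2}w(\xi)\geqslant c\,\alpha^{2l+d-2}.\tag{9}
$$

In particular $\sum w(\xi)=\infty$. From (3) we obtain

$$
cT^{1/(2s+d)}\leqslant\alpha_T\leqslant CT^{1/(2s+d-2)},\qquad
T\mathcal P_T\geqslant c\,\alpha_T^{2l+d-2},\qquad T\mathcal P_T\to\infty.\tag{10}
$$

We now construct the prior. Fix $\kappa\in(0,1/2)$ and put $q=1+\kappa$. Constants may depend on $\kappa$ for the rest of this proof. Call a pair of nonzero frequencies *close* if $q^{-1}\leqslant|\eta|/|\xi|\leqslant q$, and set

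$$
\tilde w(\eta)=\sum_{\xi\text{ close to }\eta}|A_{\eta\xi}|^2|\xi|^{2l}.
$$

By Lemma 2, for every $n$,

$$
\sum_{(\eta,\xi)\text{ not close}}|A_{\eta\xi}|^2(1+|\xi|)^n<\infty.\tag{11}
$$

Let $\tilde{\mathcal P}_T$ and $\beta=\beta_T$ be the minimum and the minimizer in (2) when $(w,R)$ is replaced by $(\tilde w,\tilde R)$, where $\tilde R=Rq^{-2k-1}$. We have $\tilde w(\eta)\leqslant C|\eta|^{2l}$. By (11), inequality (9) holds for $\tilde w$ on the shell $\alpha/8\leqslant|\eta|\leqslant3\alpha/4$. Hence (10) holds for $\beta$ and $\tilde{\mathcal P}_T$ too.

For close pairs, $|\eta|/\beta\leqslant|\xi|/(\beta/q)$. Taking $\alpha=\beta/q$ in (2) and using (11), we get

$$
\tilde{\mathcal P}_T\geqslant q^{-4k-1}\mathcal P_T-C/T.\tag{12}
$$

Let $M$ be the Fourier multiplier with $\mu_0=0$ and

$$
\mu_\eta^2=\min\big\{\kappa^{-1},\ (\beta^k|\eta|^{-k}-1)_+\big\},\qquad\eta\ne0.
$$

Let $\zeta$ be a standard Gaussian vector in the space of $\mathbb R^m$-valued trigonometric polynomials with frequencies $|\eta|\leqslant\beta$, equipped with the $L^2$ norm. The random trend and its linear response are

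$$
S=(Tf_0)^{-1/2}M\zeta,\qquad \Delta=B^*(Sf_0)=T^{-1/2}A^*M\zeta .
$$

Put $\varepsilon_T=\beta^{d/2}T^{-1/2}\ln T$. By (10), $\varepsilon_T\to0$.

**LEMMA 4.** *For a suitable $C$, the event*

$$
\mathcal G=\big\{\|S\|_\infty\leqslant C\varepsilon_T,\ \ S\in\Sigma_\delta,\ \ |f_S-f_0-\Delta|_l^2\leqslant\kappa^2\tilde{\mathcal P}_T\big\}
$$

*has prior probability tending to one.*

*Proof.* By (3) for $\tilde w$, and by (11),

$$
\mathbf E|\Delta|_s^2=\frac1T\sum_{\eta,\xi}\mu_\eta^2|A_{\eta\xi}|^2|\xi|^{2s}\leqslant q^{2k}\tilde R+\frac CT=\frac Rq+\frac CT.\tag{13}
$$

The variance of this Gaussian quadratic form is at most $2T^{-1}\|\Lambda^sA^*M\|^2\,\mathbf E|\Delta|_s^2$. By Corollary 1 this is $o(\beta^{2s}/T)$, which is $o(1)$ by (10) since $d\geqslant2$. Thus $|\Delta|_s^2\leqslant R/q+o_{\mathbf P}(1)$.

The Gaussian polynomial $M\zeta$ has degree at most $\beta$ and pointwise variance $O(\beta^d)$. A union bound on a grid of mesh $c/\beta$, together with Bernstein's inequality for trigonometric polynomials, gives with probability tending to one

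$$
\|\nabla^jS\|_\infty\leqslant C_j\beta^j\varepsilon_T,\qquad j\geqslant0 .
$$

Fix an integer $n\geqslant s$. On this event, multiplication by $f_0^{-1/2}S$ has norm $O(\varepsilon_T)$ for $\|\cdot\|_{n,\beta}$. By (7), the smooth remainder $\rho=f_S-f_0-\Delta$ satisfies

$$
\rho=A^*\big(f_0^{-1/2}S\,(\Delta+\rho)\big).
$$

Corollary 1 now yields $\|\rho\|_{n,\beta}\leqslant C\varepsilon_T\|\Delta\|_{n,\beta}$.

In $\mathbf E\|\Delta\|_{n,\beta}^2$, the pairs that are not close contribute $O(1/T)$. For close pairs with $\mu_\eta\neq0$, the weight $(1+|\xi|/\beta)^{2n}$ is bounded. Split these pairs at $|\xi|=r=T^{1/(2s+d)}$. Using $v\leqslant C$ below $r$ and (13) above it, we find

$$
\mathbf E\|\Delta\|_{n,\beta}^2\leqslant C\big(r^d/T+r^{-2s}\big)\leqslant CT^{-2s/(2s+d)}.
$$

Since $\beta^{2s+d-2}\leqslant CT$, it follows that

$$
\beta^s\|\rho\|_{n,\beta}=O_{\mathbf P}\big(T^{1/(2s+d-2)-s/(2s+d)}\ln T\big)=o_{\mathbf P}(1).
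$$

The exponent is negative because $s\geqslant2$. Therefore $|\rho|_s=o_{\mathbf P}(1)$ and $|\rho|_l=o_{\mathbf P}(\beta^{-k})$. As $\tilde{\mathcal P}_T\geqslant\tilde R\beta^{-2k}$, the lemma follows. □

It remains to bound the Bayes risk. We use the conjugacy of Gaussian priors for the trend, as in [16]. Reveal to the statistician $X_0$ and the path $U_t=\int_0^tS(X_u)\,du+W_t$. These determine $X^T$, so this can only decrease the minimax risk.

Let $\mathbf Q_S$ be the law of these data when $X_0$ has density $f_0$ instead of $f_S$. On $\mathcal G$, (7) gives $d\mathbf P_S/d\mathbf Q_S=1+o(1)$ uniformly. In particular, under $\mathbf Q_S$ every $X_t$ has density at most $(1+o(1))f_0$. Denote by $\mathbb P$ and $\mathbb E$ the joint law and expectation under the prior and $\mathbf Q_S$.

The likelihood is $\exp\{\int_0^TS(X_t)\cdot dU_t-\frac12\int_0^T|S(X_t)|^2dt\}$. Hence the posterior law of $\zeta$ is Gaussian with covariance $(I+\Omega)^{-1}$, where

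$$
\langle\Omega z,z\rangle=\frac1T\int_0^T\frac{|Mz(X_t)|^2}{f_0(X_t)}\,dt,\qquad
\mathbb E[\Omega\mid\mathcal G]\leqslant(1+o(1))M^2 .
$$

The total posterior variance of $\Lambda^l\Delta$ is

$$
\tau(\Omega)=T^{-1}\operatorname{tr}\big(\Lambda^lA^*M(I+\Omega)^{-1}MA\Lambda^l\big).
$$

This function is convex and decreasing in $\Omega$. Jensen's inequality, applied conditionally on $\mathcal G$, and (3) give

$$
\mathbb E\,\tau(\Omega)\geqslant\frac{1-o(1)}T\sum_\eta\frac{\mu_\eta^2}{1+\mu_\eta^2}\,\tilde w(\eta)\geqslant\big(q^{-1}-o(1)\big)\tilde{\mathcal P}_T .
$$

Also $\tau(\Omega)\leqslant\tau(0)\leqslant C\tilde{\mathcal P}_T$, by (11) and $\mu_\eta^2\leqslant1/\kappa$.

For an estimator $\bar f$ of finite risk, put $H=|\bar f-f_0-\Delta|_l^2$. Given the data, $H$ is the squared norm of a Gaussian vector. Its conditional mean is at least $\tau(\Omega)$, and its conditional second moment is at most three times the square of that mean. With $p=\mathbb P(\mathcal G^c\mid\text{data})$, the Cauchy–Schwarz inequality yields

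$$
\mathbb E[H\mathbf 1_{\mathcal G}\mid\text{data}]\geqslant\tau(\Omega)\big(1-\sqrt{3p}\big)_+ .
$$

Since $\mathbb Ep\to0$, we get $\mathbb E[H\mathbf 1_{\mathcal G}]\geqslant(q^{-1}-o(1))\tilde{\mathcal P}_T$. By the definition of $\mathcal G$ and Minkowski's inequality,

$$
\sup_{S\in\Sigma_\delta}R_T(\bar f,S)\geqslant(1-o(1))\,\mathbb E\big[|\bar f-f_S|_l^2\mathbf 1_{\mathcal G}\big]\geqslant\big(q^{-1/2}-\kappa-o(1)\big)^2\tilde{\mathcal P}_T ,
$$

uniformly in $\bar f$. Apply (12) and (10), and let $\kappa\to0$. □

## 3. Efficiency of Kernel-type Estimators

For $\alpha>1$ and $k'>0$, define the weights

$$
\lambda_\xi=\begin{cases}1,&|\xi|\leqslant\sqrt\alpha,\\ \big(1-|\xi/\alpha|^{k'}\big)_+,&|\xi|>\sqrt\alpha,\end{cases}
$$

and the estimator

$$
\hat f_{\alpha,k'}(x)=\sum_\xi\lambda_\xi\hat c_\xi e_\xi(x)=\frac1T\int_0^TK(x-X_t)\,dt,\qquad K(x)=(2\pi)^{-d}\sum_\xi\lambda_\xi e^{i\xi\cdot x}.
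$$

The weights are radial even when the noise is degenerate.

**THEOREM 2.** *Assume H1 and H2. For every sufficiently small $\delta>0$,*

$$
\limsup_{T\to\infty}\ \mathcal P_T^{-1}\sup_{S\in\Sigma_\delta}R_T(\hat f_{\alpha_T,k},S)\leqslant1+C\delta .
$$

*Thus the ratio of the minimax risk to $\mathcal P_T$ tends to one when $T\to\infty$ and then $\delta\to0$.*

*Proof.* Let $k'\geqslant k$. We have $1-\lambda_\xi\leqslant|\xi/\alpha|^k$, and $1-\lambda_\xi$ vanishes for $|\xi|\leqslant\sqrt\alpha$. The bias due to $f_S-f_0$ therefore has norm at most $\sqrt R\,\alpha^{-k}$. The bias due to the smooth function $f_0$ is $O(\alpha^{-n})$ for every $n$.

Next,

$$
\lambda_\xi\leqslant\frac{k'}k\,\big(1-\alpha^{-k/2}\big)^{-1}\big(1-|\xi/\alpha|^k\big)_+ .
$$

By (8) and Minkowski's inequality, the square root of the integrated variance is at most

$$
\frac{(1+C\delta)\,k'}{k\,(1-\alpha^{-k/2})}\Big(\frac1T\sum_\xi w(\xi)\big(1-|\xi/\alpha|^k\big)_+^2\Big)^{1/2}+\frac{C\alpha^{l+d/2}}T .\tag{14}
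$$

Take $\alpha=\alpha_T$ and $k'=k$. By (10), the square of the last term is $O(\mathcal P_T\alpha_T^2/T)=o(\mathcal P_T)$. Adding the squared bias and using (2) completes the proof. □

This estimator depends on $s$, $R$ and $v$. For $d\geqslant3$ we remove this dependence by the familiar device of penalized hold-out selection.

Put $\theta=T/\ln T$. From the observations on $[0,T-\theta]$, compute $\hat f_{\alpha,k'}$ for all integers $2\leqslant\alpha\leqslant T^{1/d}$ and all $k'=j/T$ with $1\leqslant j\leqslant T^2$. Let $f_T^*$ be the candidate minimizing

$$
|\hat f_{\alpha,k'}|_l^2-\frac2\theta\int_{T-\theta}^T\Lambda^{2l}\hat f_{\alpha,k'}(X_t)\,dt+\operatorname{pen}(\alpha),\qquad
\operatorname{pen}(\alpha)=\frac{\alpha^{2l}(\ln T)^{12}}T .
$$

Only $l$ and the observed path enter this definition.

**THEOREM 3.** *Let $d\geqslant3$. For all vector fields satisfying H1 and H2, all $s\geqslant2$ with $s>l$, and all $R>0$,*

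$$
\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \mathcal P_T^{-1}\sup_{S\in\Sigma_\delta}R_T(f_T^*,S)=1 .
$$

*Proof.* Let $g$ be the image under $\Lambda^{2l}$ of the difference of two candidates. It is determined by the first part of the path. It has $O(T)$ nonzero Fourier coefficients, so $\|g\|_\infty\leqslant C\sqrt T\,\|g\|$.

Divide $[T-\theta,T]$ into equal blocks of length $b_T\sim(\ln T)^2$ and set the first block aside. By the uniform convergence in Lemma 1, the remaining even blocks can be coupled with independent stationary blocks that are independent of the first part of the path. The same holds for the odd blocks. The couplings fail with probability at most $CTe^{-cb_T}$.

The integral of $g$ over a stationary block is bounded by $b_T\|g\|_\infty$ and has variance at most $Cb_T^2\|g\|^2$. Bernstein's inequality and a union bound give, simultaneously for all such $g$,

$$
\Big|\frac1\theta\int_{T-\theta}^Tg(X_t)\,dt-\int gf_S\Big|\leqslant\frac{C(\ln T)^5}{\sqrt T}\,\|g\|,\tag{15}
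$$

outside an event of probability $O(T^{-n})$ for every $n$. The first block is covered by the bound on $\|g\|_\infty$. All losses are polynomially bounded in $T$, so the exceptional event is negligible.

Let $\alpha^*$ be the selected parameter, and let $\hat f$ be any candidate, with parameter $\alpha$. On the event (15),

$$
|f_T^*-f_S|_l^2\leqslant|\hat f-f_S|_l^2+\operatorname{pen}(\alpha)-\operatorname{pen}(\alpha^*)+\frac{C(\ln T)^5}{\sqrt T}(\alpha\vee\alpha^*)^l\,|f_T^*-\hat f|_l .
$$

For large $T$, the last term is at most $|f_T^*-\hat f|_l^2/\ln T+\operatorname{pen}(\alpha)+\operatorname{pen}(\alpha^*)$. Therefore

$$
R_T(f_T^*,S)\leqslant(1+o(1))\big(R_T(\hat f,S)+2\operatorname{pen}(\alpha)\big)+o(1/T).
$$

Choose $\alpha=\lfloor\alpha_T\rfloor$ and $k'=\lceil kT\rceil/T$. By (10), this is a candidate for large $T$. The bias bound and (14), with $T-\theta$ in place of $T$, give $R_T(\hat f,S)\leqslant(1+C\delta+o(1))\mathcal P_T$. Since $d\geqslant3$, (10) also gives $\operatorname{pen}(\alpha)=o(\mathcal P_T)$. Theorem 1 supplies the reverse inequality. □

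## 4. Rates and Constants

We evaluate $\mathcal P_T$ in three cases, each described by numbers $\gamma$, $\nu$ and $b$. Here $|U\wedge U'|$ is the area of the parallelogram spanned by $U$ and $U'$.

**(a)** Either $\operatorname{rank}a\geqslant3$ everywhere, or $d=2$ and $a$ is everywhere invertible. Put

$$
\gamma=d-2,\qquad\nu=0,\qquad b=\frac4{(2\pi)^d}\int_{\mathbb T}\int_{\mathbb S^{d-1}}\frac{f_0(x)}{\omega^\top a(x)\,\omega}\,d\omega\,dx .
$$

**(b)** $d\geqslant3$, $m=2$ and $|V_1\wedge V_2|>0$ everywhere. Put

$$
\gamma=d-2,\qquad\nu=1,\qquad b=\frac8{(4\pi)^{d/2}\,\Gamma(d/2-1)}\int_{\mathbb T}\frac{f_0}{|V_1\wedge V_2|}.
$$

**(c)** $m=1$ and $|V_0\wedge V_1|+|[V_1,V_0]\wedge V_1|>0$ everywhere. Put

$$
\gamma=d-\frac32,\qquad\nu=0,\qquad b=\frac{4\,\Gamma(1/4)}{(4\pi)^{d/2}\,\Gamma(d/2-3/4)}\int_{\mathbb T}\frac{f_0}{\sqrt{|V_1|\,|V_0\wedge V_1|}}.
$$

**THEOREM 4.** *Assume H1, H2 and one of (a)–(c). Then $b<\infty$. If $D=\gamma+2l>0$, then*

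$$
\mathcal P_T\sim\frac{2k+D}D\,R^{D/(2k+D)}\left(\frac{b\,k}{(k+D)(2k+D)^{1+\nu}}\cdot\frac{(\ln T)^\nu}T\right)^{2k/(2k+D)}.\tag{16}
$$

*In the remaining case, where $d=2$, $l=0$ and $a$ is invertible,*

$$
\mathcal P_T\sim\frac{\ln T}{\pi sT}\int_{\mathbb T}\frac{f_0}{\sqrt{\det a}}.\tag{17}
$$

*Proof.* For $D>0$ it suffices to show that

$$
\sum_{|\xi|\leqslant r}w(\xi)\sim\frac bD\,r^D(\ln r)^\nu.\tag{18}
$$

Indeed, partial summation in (3) then gives

$$
RT\sim\frac{b\,k\,\alpha_T^{2k+D}(\ln\alpha_T)^\nu}{(k+D)(2k+D)},\qquad
\mathcal P_T\sim\frac{2k+D}D\,R\,\alpha_T^{-2k},
$$

and (16) follows.

Suppose first that $d=2$ and $a$ is invertible. For $u=2e_\xi/(\xi^\top a\xi)$ we have $-Lu=e_\xi+|\xi|^{-1}h_\xi e_\xi$, with $h_\xi$ bounded in $C^1$. The functions $h_\xi e_\xi$ tend weakly to zero and $B$ is compact. Hence $\|Be_\xi-Vu\|=o(|\xi|^{-1})$, and

$$
v(\xi)\sim\frac4{(2\pi)^2}\int\frac{f_0}{\xi^\top a\xi}.
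$$

For $l>0$, summation gives (18). For $l=0$, (3) gives $\alpha_T^{2s}\asymp T$ and $T\mathcal P_T\sim b\ln\alpha_T$. Since $b=\frac2\pi\int f_0(\det a)^{-1/2}$, this is (17).

In all other cases $\gamma>0$. For the lifted process with $S=0$, put

$$
J_x(t)=\mathbf E\exp\Big\{-\frac{|\Phi_t(x)-x|^2}{2\varepsilon^2}\Big\},\qquad
I(\varepsilon)=\int_0^1\!\!\int_{\mathbb T}J_x(t)f_0(x)\,dx\,dt .
$$

By (6), $v(\xi)=2\operatorname{Re}\int_0^\infty\mathbf{Cov}_0(e_\xi(X_t),e_\xi(X_0))\,dt$. Poisson summation gives

$$
\sum_\xi e^{-\varepsilon^2|\xi|^2/2}v(\xi)=2(2\pi\varepsilon^2)^{-d/2}I(\varepsilon)+O(1).
$$

The $O(1)$ contains the centring, the times $t\geqslant1$, and the nonzero lattice translates, which are controlled by (4). If

$$
I(\varepsilon)\sim c_*\,\varepsilon^{d-\gamma}\big(\ln(1/\varepsilon)\big)^\nu\qquad(\varepsilon\to0),
$$

then Karamata's Tauberian theorem [2] and partial summation give (18) with

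$$
b=\frac{4c_*}{(2\pi)^{d/2}\,2^{\gamma/2}\,\Gamma(\gamma/2)}.\tag{19}
$$

It remains to find $c_*$.

Let $p=3,2,1$ in cases (a), (b), (c) respectively. Let $\Pi$ project on the span of $p$ leading eigenvectors of $a(x)$, and let $a_p$ be the restriction of $a(x)$ to this span. Its eigenvalues are bounded below uniformly in $x$. Put

$$
Y_t=t^{-1/2}\,\Pi(\Phi_t(x)-x),\qquad Z_t=t^{-1}(I-\Pi)(\Phi_t(x)-x).
$$

By Brownian scaling, realize these variables on the Wiener space over $[0,1]$. The stochastic Taylor expansion holds in all Malliavin–Sobolev norms [20]. It gives $Y_t=Y_0+O(\sqrt t)$ with $Y_0=\Pi\sum_jV_j(x)W_1^j$. In cases (b) and (c) it also gives $Z_t=Z_0+O(\sqrt t)$, where

$$
Z_0=(I-\Pi)\Big(V_0(x)+\sum_{i,j\geqslant1}(V_i\cdot\nabla V_j)(x)\int_0^1W^i\circ dW^j\Big).
$$

The Malliavin matrix of $Y_t$ is at least $a_p/2$ outside an event of probability $O(t^n)$ for every $n$. On that event we use (4) and Hölder's inequality. Thus its inverse has moments of all orders, bounded uniformly in $t\leqslant1$ and $x$.

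We can therefore apply Malliavin integration by parts [20]. For a smooth Wiener functional $F$, the measure $\mathbf E[F;\,Y_t\in dy]$ has a rapidly decreasing density. Its $C^1$ norm is bounded by a Malliavin–Sobolev norm $\|F\|_*$, and it converges when $(Y_t,F_t)$ converges in all these norms. In particular,

$$
\big|\mathbf E\,Fe^{-|Y_t|^2/2\sigma^2}\big|\leqslant C\sigma^p\|F\|_*,\qquad
\sigma^{-p}\,\mathbf E\,F_te^{-|Y_t|^2/2\sigma^2}\to\frac{\mathbf E[F_0\mid Y_0=0]}{\sqrt{\det a_p}}\tag{20}
$$

as $t,\sigma\to0$ and $F_t\to F_0$. We use this with $\sigma=\varepsilon/\sqrt t$.

*Case (a).* By (20), $J_x(\varepsilon^2u)\leqslant C\min(1,u^{-3/2})$. For fixed $u$, this function tends to $\det(I+ua(x))^{-1/2}$. By dominated convergence,

$$
c_*=\int f_0\int_0^\infty\frac{du}{\sqrt{\det(I+ua)}}
=\frac2{(2\pi)^{d/2}}\int f_0\int_{\mathbb R^d}\frac{e^{-|y|^2/2}}{y^\top a\,y}\,dy .
$$

Polar coordinates and (19) give the stated value of $b$.

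*Case (b).* The times $t\leqslant\varepsilon^2$ contribute $O(\varepsilon^2)$. Substituting $t=\varepsilon^u$ for the other times gives

$$
\int_0^1J_x(t)\,dt=O(\varepsilon^2)+\varepsilon^2\ln(1/\varepsilon)\int_0^2\varepsilon^{u-2}J_x(\varepsilon^u)\,du .
$$

The last integrand is bounded, by (20). For $1<u<2$, the functional $F_t=\exp\{-t^2|Z_t|^2/2\varepsilon^2\}$ tends to one. The integrand then tends to $1/|V_1\wedge V_2|$.

For $0<u<1$ and any fixed $K$, eventually $F_t\leqslant e^{-K|Z_t|^2}$. Applying (20) and letting $K\to\infty$ bounds the upper limit of the integrand by $C\,\mathbf P(Z_0=0\mid Y_0=0)$. Given $Y_0=0$,

$$
Z_0=(I-\Pi)\big(V_0+\mathcal A\,[V_1,V_2]\big)(x),
$$

where $\mathcal A$ is the Lévy area of a Brownian bridge. The law of $\mathcal A$ has no atoms. The probability therefore vanishes unless $x$ lies in the set $\mathcal N$ where both $V_0$ and $[V_1,V_2]$ belong to the span of $V_1,V_2$.

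The set $\mathcal N$ is null. Indeed, if a smooth function vanishes almost everywhere on $\mathcal N$, so does its gradient. Hence the smooth fields lying in the span of $V_1,V_2$ almost everywhere on $\mathcal N$ form a Lie algebra, which contains $V_0,V_1,V_2$. If $\mathcal N$ had positive measure, this would contradict H1, since $d\geqslant3$. We conclude that $c_*=\int f_0/|V_1\wedge V_2|$, and (19) gives $b$.

*Case (c).* Put $z(x)=(I-\Pi)V_0(x)$, so that $|z|=|V_0\wedge V_1|/|V_1|$. Here $Z_t=z+z'|Y_t|^2+\rho_t$, with $z'$ deterministic and bounded, and $\rho_t=O(\sqrt t)$ in all Malliavin–Sobolev norms. By (20), for fixed $u>0$,

$$
\varepsilon^{-1/2}J_x(\varepsilon u)\to\frac{e^{-u^2|z|^2/2}}{|V_1|\sqrt u},\qquad
\varepsilon^{-1/2}J_x(\varepsilon u)\leqslant\frac C{\sqrt u}.\tag{21}
$$

We need to control large $u$.

Consider first a point $x_0$ with $z(x_0)=0$. There $[V_1,V_0]$ is transversal to $V_1$. By the flow-box theorem, there is a smooth $\varphi$ with $V_1\varphi=0$ near $x_0$ and $V_1V_0\varphi(x_0)\ne0$. Extend $\varphi$ to $\mathbb R^d$ with bounded derivatives and with gradient everywhere close to $\nabla\varphi(x_0)$. For $x$ in a small neighbourhood $O$ of $x_0$,

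$$
\Psi_t=\frac{\varphi(\Phi_t(x))-\varphi(x)-tV_0\varphi(x)}{t^{3/2}}=V_1V_0\varphi(x)\int_0^1W_r\,dr+O(\sqrt t).
$$

The pair $(Y_t,\Psi_t)$ has a nondegenerate Gaussian limit. The argument preceding (20) bounds its density at $(y,\psi)$ by $C/(1+\psi^2)$. Also,

$$
|\Phi_t(x)-x|^2\geqslant c\,t|Y_t|^2+c\big(tV_0\varphi(x)+t^{3/2}\Psi_t\big)^2 .
$$

Integrate first in $y$, then in $x\in O$, where $V_0\varphi$ has nonzero gradient, and finally in $\psi$. This gives $\int_OJ_x(t)\,dx\leqslant C\varepsilon^2t^{-3/2}$. In the scale of (21), this is the integrable bound $Cu^{-3/2}$.

Outside finitely many such neighbourhoods, $|z|$ is bounded below. There, at least one of $|Z_t|$, $|Y_t|$, $|\rho_t|$ exceeds a fixed positive constant. Applying (20) with $F=1$ and $F=|\rho_t|^{2n}$ gives

$$
J_x(t)\leqslant C_n\varepsilon t^{-1/2}\big(e^{-ct^2/\varepsilon^2}+t^n\big)+e^{-ct/\varepsilon^2}.
$$

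Use this with $n>2N$ for $t\leqslant\varepsilon^{1/(4N)}$. For larger $t$, use $J_x(t)\leqslant C\varepsilon^dt^{-N}$, which follows from (4). The term containing $e^{-ct^2/\varepsilon^2}$ is an integrable majorant in the scale of (21). All the other terms contribute $o(\varepsilon^{3/2})$ to $I(\varepsilon)$.

We may thus integrate (21), and the limit is finite:

$$
c_*=\int\frac{f_0}{|V_1|}\int_0^\infty\frac{e^{-u^2|z|^2/2}}{\sqrt u}\,du
=2^{-3/4}\,\Gamma(1/4)\int\frac{f_0}{\sqrt{|V_1|\,|V_0\wedge V_1|}}.
$$

Formula (19) gives the stated value of $b$. □

## 5. Remarks

1. Substituting formally $d=1$, $l=1$ and $a=1$ in case (a) gives $D=1$ and $b=4/\pi$. Formula (16) then reduces to the constant of [5]. For independent observations the corresponding theorem is due to Efroimovich and Pinsker [10]. In that model the exponent $\gamma$ equals the dimension.

2. In cases (a) and (b), the drift $V_0$ enters the constant only through $f_0$. A nonreversible current that preserves $f_0$ and H1 therefore leaves the first-order risk unchanged. With a single noise field, faster transport across that field lowers the risk.

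3. The periodic kinetic model $V_1=\partial_2$, $V_0=\sin x_2\,\partial_1$ belongs to case (c). Its rate is $T^{-2k/(2s+1/2)}$, and $b=(2\pi^2)^{-1}\int_0^{2\pi}|\sin u|^{-1/2}du$. The sub-Riemannian Brownian motion with $V_0=0$, $V_1=\partial_3$ and $V_2=\cos x_3\,\partial_1+\sin x_3\,\partial_2$ belongs to case (b). Its rate is $(\ln T/T)^{2k/(2s+1)}$, and $b=\pi^{-2}$.

4. Theorems 1–3 do not require (a)–(c). Outside these cases the exact risk is still given by (2), although we have no closed form for it. Noncompact state spaces, smoothness $s<2$ and adaptation in dimension two are not covered.
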